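# Covariance and Concentration Graphs Are Unavoidable in Gaussian Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that, for Gaussian vectors, a pervasive supply of conditional independence (CI) statements forces a covariance or concentration graph structure. For every $k$ there is $c_k>0$ with the following property. If a regular Gaussian vector with $n$ coordinates does not split into independent parts, then, conditionally on suitable coordinates, either $k$ coordinates satisfy no CI statement, or at least $c_kn$ coordinates have a path as their concentration graph or as their covariance graph. No graphical model is assumed, and the linear bound is optimal up to the constant. If only $k$ coordinates are required in each case, then $n=2^{O(k^2)}$ suffices. We also answer a question of Malouche in the Gaussian case: the two graphs together describe all CI statements exactly when one axiom on four variables holds. These theorems hold for all gaussoids.

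**Keywords:** graphical models; multivariate Gaussian distribution; conditional independence; gaussoids; unavoidable minors

**MSC:** 62H22; 62H05; 05C75; 05D10

## 1. Introduction

Graphical models encode the CI statements of a random vector by separation in a graph. Two undirected graphs are in common use. The *concentration graph* $G$ omits the edge $uv$ when $X_u$ and $X_v$ are independent given all other variables. The *covariance graph* $H$ omits it when they are marginally independent. Gaussian CI structures in general are much more complicated than graphs, and they have no finite axiomatization [1].

Malouche [2] observes that these are the only known families of undirected graphs that describe CI statements. He asks when the two together describe all CI statements of a distribution, a property he calls *CC-faithfulness*. We address that question and a more basic one behind it: must these two families appear inside a Gaussian CI structure about which nothing graphical is assumed?

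The structures described by one of the two graphs are characterized in [3–5]. If either graph of a Gaussian distribution is a forest, then it describes all CI statements [6–8]. If either is a cycle, the distribution is CC-faithful [2]. Models constrained by both graphs are studied in [9]. Classes of gaussoids defined by their three-element minors are studied in [10]. We know of no earlier theorem determining the large minors that every connected Gaussian CI structure must contain.

Our main result, Theorem 3, implies the following. For each $k\ge3$ there is $c_k>0$ such that every regular Gaussian vector $X_V$ that does not split into two independent parts has disjoint sets $U,R\subseteq V$ satisfying one of these conditions:

- **(a)** $|U|=k$, and $X_U$ given $X_R$ satisfies no CI statement.
- **(b)** $|U|\ge c_k|V|$, and the concentration graph of $X_U$ given $X_R$ is a path.
- **(c)** $|U|\ge c_k|V|$, and the covariance graph of $X_U$ given $X_R$ is a path.

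In (b) and (c), the path describes all CI statements of the conditional distribution. Thus a single statement, of arbitrary form, in each $k$-variable conditional distribution forces a fixed proportion of all variables to form a Markov chain or a moving average of order one. None of the three alternatives can be omitted.

Theorem 2 gives a bound of $2^{O(k^2)}$ on the number of variables needed to obtain one of the three structures with $|U|=k$. Theorem 4 lists the unavoidable structures when conditioning is not allowed. Theorem 1 characterizes CC-faithfulness.

These results have combinatorial antecedents. Theorem 2 is analogous to the theorem of Lovász, Schrijver and Seymour that a large connected matroid has a large circuit or cocircuit (see [11]). For structures already known to come from a concentration graph, Theorem 3 reflects the theory of spanning trees with few leaves [12]. Our switching operation records the zero patterns of partial inversion [13] and uses the cube symmetry of gaussoids [14]. It resembles local complementation, for which unavoidable minors are studied in [15]. The rooted inductions adapt the path argument of Gyárfás [16].

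Section 2 fixes notation, and Section 3 introduces switching. Section 4 characterizes CC-faithfulness. Sections 5 and 6 prove the theorems on minors. Section 7 discusses margins and sharpness.

## 2. Preliminaries

### 2.1. Undirected Graphs

Throughout, $V$ is a finite nonempty set. We write $AB$ for $A\cup B$ and identify an element with its singleton. For a graph $\Gamma$ on $V$, the subgraph induced on $A$ is $\Gamma[A]$, and $A$ is *connected* if $\Gamma[A]$ is. A *leaf* is a vertex of degree one. Two sets are *anticomplete* if they are disjoint and no edge joins them.

### 2.2. Relations and Their Minors

A *couple* is a symbol $(uv|S)=(vu|S)$ with $u\ne v$ and $S\subseteq V\setminus uv$. A *relation* is a set of couples. A relation $\mathcal L$ is a *gaussoid* if membership in $\mathcal L$ obeys the following rules:

$$(uw|S),\ (uv|Sw)\ \Longrightarrow\ (uv|S),\ (uw|Sv),\tag{1}$$

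$$(uv|Sw),\ (uw|Sv)\ \Longrightarrow\ (uv|S),\ (uw|S),\tag{2}$$

$$(uv|S),\ (uw|S)\ \Longrightarrow\ (uv|Sw),\ (uw|Sv),\tag{3}$$

$$(uv|S),\ (uv|Sw)\ \Longrightarrow\ (uw|S)\ \text{ or }\ (vw|S).\tag{4}$$

For a regular Gaussian vector, the couples $(uv|S)$ with $X_u\perp X_v\mid X_S$ form a gaussoid [17].

For a graph $G$, let $\mathbf s(G)$ consist of the couples $(uv|S)$ such that $S$ separates $u$ from $v$. The dual of a relation is $\mathcal T(\mathcal L)=\{(uv|V\setminus Suv):(uv|S)\in\mathcal L\}$. Following [2], a relation with concentration graph $G$ and covariance graph $H$ is *CC-faithful* if

$$\mathcal L=\mathbf s(G)\cup\mathcal T(\mathbf s(H)).$$

For disjoint $U,R\subseteq V$, the *minor* on $U$ given $R$ is

$$\mathcal L_{U|R}=\{(uv|Z):Zuv\subseteq U,\ (uv|ZR)\in\mathcal L\}.$$

In the Gaussian case this is the relation of $X_U$ given $X_R$. A minor with $R=\emptyset$ is a *margin*. Minors of gaussoids are gaussoids.

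**Definition 1.** A gaussoid is *connected* if its covariance graph is connected, and *free* if it contains no couple. A *chain* is a relation $\mathbf s(P)$ or $\mathcal T(\mathbf s(P))$, where $P$ is a path. These two types are called *concentration chains* and *covariance chains*.

## 3. The Graphs between $H$ and $G$

From now on, $\mathcal L$ is a gaussoid. For each $S\subseteq V$, define a graph $\Gamma_S$ on all of $V$ by

$$u\sim v\text{ in }\Gamma_S\iff(uv|S\setminus uv)\notin\mathcal L.$$

Then $\Gamma_\emptyset=H$ and $\Gamma_V=G$. The corresponding graphs of the minor $\mathcal L_{U|R}$ are the graphs $\Gamma_{RZ}[U]$ with $Z\subseteq U$.

We work with a current graph $\Gamma=\Gamma_S$. *Switching* $Z$ replaces $S$ by the symmetric difference $S\triangle Z$. *Switching inside* $X$ means switching some subset of $X$. The order of switches is irrelevant, and switching a vertex twice has no effect.

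**Lemma 1.** *Switching $w$ can change the adjacency of $u$ and $v$ only if both are neighbors of $w$. Two non-adjacent neighbors of $w$ always become adjacent.*

**Proof.** Pairs containing $w$ are unchanged by definition. Otherwise let $R=S\setminus uvw$. The pair $uv$ is governed by $(uv|R)$ in one of the two graphs and by $(uv|Rw)$ in the other.

If $u\not\sim w$, then $(uw|R)$ or $(uw|Rv)$ belongs to $\mathcal L$. In the first case, (1) and (3) show that $(uv|R)$ and $(uv|Rw)$ are equivalent. In the second case, (1) and (2) show the same.

Suppose that $u\not\sim v$ in both graphs. By (4) and symmetry, we may assume $(uw|R)\in\mathcal L$. Then $(uw|Rv)\in\mathcal L$ by (3), so $u\not\sim w$. ∎

**Lemma 2.** *The following hold in every $\Gamma_S$.*

- *(i) Switching inside $A$ preserves the vertex sets of the components of $\Gamma[A]$.*
- *(ii) Anticomplete sets $A,B$ remain anticomplete after switching any $Z\subseteq AB$. The neighborhood in $V$ of a vertex of $A$ then depends only on $Z\cap A$.*
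- *(iii) Switching a vertex with at most one neighbor in $A$ leaves $\Gamma[A]$ unchanged.*
- *(iv) After a vertex of an induced path is switched, the other vertices form an induced path, in the same order.*
- *(v) If $A$ is connected, $|A|\ge2$ and $v\in A$, then $A\setminus v$ is connected either before or after switching $v$.*

**Proof.** Parts (i)–(iv) follow from Lemma 1, applied to one vertex at a time. For (v), suppose $A\setminus v$ is disconnected. Each of its components contains a neighbor of $v$. After switching $v$, neighbors in different components are adjacent, so the neighbors of $v$ in $A$ form a connected set. Shortest paths to this set from the other vertices of $A\setminus v$ are unaffected. ∎

The next lemma is the faithfulness of forests [6–8], written for an arbitrary $\Gamma_S$.

**Lemma 3.** *Let $\Gamma[A]$ be a forest, let $u,v\in A$ be distinct, and let $Z\subseteq A$. After switching $Z$, we have $u\sim v$ if and only if the forest has a $u$–$v$ path with all inner vertices in $Z$.*

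**Proof.** If there is no such path, apply Lemma 2(i) to $Zuv$. Suppose there is one. While $Zuv$ has vertices off the path, one of them has at most one neighbor among the remaining vertices. Switch it and discard it, using Lemma 2(iii). Then switch and discard the inner vertices of the path, using Lemma 2(iv). ∎

**Lemma 4.** *If some $\Gamma_S$ has an induced tree with at least $k$ leaves, then $\mathcal L$ has a free minor on $k$ elements. If some $\Gamma_S$ has an induced path on $\ell$ vertices, then $\mathcal L$ has a chain minor on at least $\ell/2$ elements.*

**Proof.** Choose $k$ leaves and switch all other vertices of the tree. By Lemma 3, the chosen leaves are pairwise adjacent, whichever of them are switched. They therefore carry a free minor.

For a path $P$, let $U$ be the larger of $P\cap S$ and $P\setminus S$. Switch $P\setminus U$. By Lemma 2(iv), $U$ induces a path in the resulting graph $\Gamma_{S'}$. Since $U\subseteq S'$ or $U\cap S'=\emptyset$, this path is the concentration or covariance graph of $\mathcal L_{U|S'\setminus U}$. That minor is a chain by Lemma 3. ∎

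## 4. Ability of the Two Graphs to Represent All of $\mathcal L$

**Theorem 1.** *For a gaussoid $\mathcal L$, the following are equivalent.*

- *(i) $\mathcal L$ is CC-faithful.*
- *(ii) If $R\subseteq S\subseteq R'\subseteq V\setminus uv$ and $(uv|R),(uv|R')\notin\mathcal L$, then $(uv|S)\notin\mathcal L$.*
- *(iii) For distinct $u,v,w,z$ outside $S$,*
$$(uv|Sw)\in\mathcal L\ \Longrightarrow\ (uv|S)\in\mathcal L\ \text{ or }\ (uv|Swz)\in\mathcal L.\tag{5}$$
- *(iv) Every minor on four elements is CC-faithful.*

**Proof.** The relation $\mathbf s(G)$ is closed under enlarging the conditioning set, and $\mathcal T(\mathbf s(H))$ is closed under shrinking it. Hence (i) implies (ii), which implies (iii). Since (5) concerns only four-element minors, it remains to prove that (iii) implies (i).

Let $T=V\setminus Suv$. By Lemma 2(i), $G[Tuv]$ and $\Gamma_S[Tuv]$ have the same components, as do $H[Suv]$ and $\Gamma_S[Suv]$. In particular, $\mathbf s(G)\cup\mathcal T(\mathbf s(H))\subseteq\mathcal L$.

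If the inclusion is strict, some $\Gamma_S$ has non-adjacent vertices $u,v$ joined by two paths, one with all inner vertices in $S$ and the other with all inner vertices outside $S$. Choose $S,u,v$ and the paths to minimize their total length, allowing $u$ and $v$ to lie in $S$. Both paths are induced.

Suppose one path has at least two inner vertices, and let $x$ be its vertex next to $u$. Then $x\not\sim v$. If $x$ is adjacent to an inner vertex of the other path, replacing $u$ by $x$ gives a shorter configuration. Otherwise switch $x$. This shortens the first path and changes neither the second path nor the pair $uv$. Both cases contradict minimality.

Thus $u,v$ have common neighbors $w\in S$ and $z\notin S$. Switching either one makes $u$ and $v$ adjacent. This violates (5) with conditioning set $S\setminus uvw$. ∎

**Remark 1.** The question in [2] is also posed for statements $X_A\perp X_B\mid X_S$ between sets. For regular Gaussian vectors, the two graphs describe all of these exactly when (5) holds with disjoint sets $A,B$ in place of $u,v$. In the proof, take $A,B$ anticomplete and two paths between them with inner vertices outside $AB$. The first reduction then replaces $A$ by $\{x\}$.

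The known sufficient conditions on a single graph turn out to be the only ones.

**Corollary 1.** *Every regular Gaussian distribution with covariance graph $H$ is CC-faithful if and only if each component of $H$ is a tree or a cycle. The same holds for concentration graphs.*

**Proof.** Suppose the components are trees or cycles and (5) fails. By Lemmas 1 and 2, the vertices $u,v,z$ lie in one component, and the other components can be ignored. Removing $z$ leaves a forest. By Lemma 3, $(uv|S)\notin\mathcal L$ implies $(uv|Sw)\notin\mathcal L$, a contradiction.

Any other graph has an induced cycle $C$ and an edge $zw$ with $z\notin C$ and $w\in C$. Choose adjacent $u,v\in C\setminus w$ and let $S=C\setminus uv$. Give $\Sigma$ unit diagonal, zeros on the non-edges, and small nonzero entries on all edges except $uv$. Put $\sigma_{uv}=\Sigma_{uS}\Sigma_{SS}^{-1}\Sigma_{Sv}$. This number is small, and it is nonzero by Lemma 3 applied to the path obtained from $C$ by deleting the edge $uv$. So $(uv|S)$ holds and $(uv|\emptyset)$ fails.

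Both $H[Su]$ and $H[Sv]$ are paths. By Lemma 3, $X_w$ has a nonzero coefficient in the regressions of $X_u$ and of $X_v$ on $X_S$. Hence, except for at most two values of $\sigma_{zw}$, both $(uz|S)$ and $(vz|S)$ fail. Then $(uv|Sz)$ fails by (4), so Theorem 1(ii) is violated. Inverting $\Sigma$ gives the dual assertion. ∎

## 5. Unavoidable Minors of $\mathcal L$

**Theorem 2.** *For $k\ge3$, every connected gaussoid on at least $(4k^42^k)^{3k}$ elements has a minor on $k$ elements that is free or a chain.*

In the lemmas of this section and the next, we assume that **$\mathcal L$ has no free minor on $k$ elements**. By Lemma 4, no vertex of any $\Gamma_S$ then has $k$ pairwise non-adjacent neighbors. Put

$$\delta=k^{-2}2^{-k},\qquad \Lambda=4k^42^k,\qquad M=\delta^{-k}.$$

**Lemma 5.** *Let $w\notin X$ and $|X|\ge k$. After a suitable switching inside $X$, one of the following holds.*

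- *(i) At least $\delta|X|$ vertices of $X$ are non-adjacent to $w$.*
- *(ii) Some neighbor $u\in X$ of $w$ is non-adjacent to at least $\delta|X|$ other neighbors of $w$ in $X$.*

**Proof.** Switch a uniformly random subset of $X$. Independently, choose a random $k$-set $Y\subseteq X$ and a random pair in $Y$. Given $Y$ and the switches outside $Y$, the resulting minor on $Y$ contains a couple. The chosen pair is therefore non-adjacent with probability at least $\binom k2^{-1}2^{-(k-2)}\ge8\delta$.

Consequently, some switching leaves at least $4\delta|X|^2$ ordered non-adjacent pairs in $X$. If (i) fails, fewer than $2\delta|X|^2$ of these involve a non-neighbor of $w$. Averaging over the others gives (ii). ∎

A pair $(w,U)$ is *rooted* if $w\notin U\ne\emptyset$ and $Uw$ is connected. A *caterpillar from $w$* is an induced tree consisting of a path that starts at $w$, called its spine, and leaves attached to the spine. For a rooted pair, let $t(w,U)\ge1$ be the largest number of edges of a caterpillar from $w$ in $Uw$ obtainable by switching inside $U$.

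**Lemma 6.** *Every rooted pair satisfies $|U|\le\Lambda^{t(w,U)}$. Consequently, a connected set with at least $\Lambda^{\ell+k}$ vertices contains an induced path on $\ell$ vertices after a suitable switching inside it.*

**Proof.** Define

$$F(1)=k,\qquad F(t)=\frac k\delta\sum_{b=1}^{t-1}F(b)F(t-b)\quad(t\ge2).$$

This is the Catalan recursion, so $F$ is increasing and $F(t)\le4^{t-1}k^t(k/\delta)^{t-1}\le\Lambda^t$. We prove $|U|\le F(t)$ by induction on $t=t(w,U)$. We may assume $|U|\ge k$ and apply Lemma 5 to $U$.

In case (ii), let $U'$ be the set of other neighbors of $w$ in $U$ that are non-adjacent to $u$. By Lemma 2(ii), $u$ can be added to any caterpillar obtained from $(w,U')$. Hence $t(w,U')\le t-1$, and $|U|\le F(t-1)/\delta\le F(t)$.

In case (i), consider the components $D$ of the set of non-neighbors of $w$ in $U$. Each has a neighbor $x\in U$ adjacent to $w$. Let $b(D)$ be the minimum of $t(x,D)$ over these $x$. For each value $b$ that occurs, choose an inclusion-minimal set $C_b\subseteq U$ of neighbors of $w$ such that every $D$ with $b(D)=b$ has a neighbor in $C_b$. We claim that

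$$t(w,C_b)+b\le t.\tag{6}$$

Take a switching and a caterpillar attaining $t(w,C_b)$. Extend the spine, if necessary, so that it ends at a leaf $x\in C_b$. By Lemma 2(iii), we may assume that $x$ was not switched. By minimality of $C_b$, some $D$ with $b(D)=b$ is adjacent to $x$ and anticomplete to $(C_b\setminus x)w$. Switching inside $D$ produces a caterpillar from $x$ with at least $b$ edges. By Lemma 2(ii), performing both switchings produces both caterpillars, with no further edges between them. Their union proves (6).

In particular, $1\le b\le t-1$. By induction, $|D|\le F(b(D))$ and $|C_b|\le F(t-b)$. Each vertex of $C_b$ is adjacent to fewer than $k$ components. Thus $\delta|U|\le k\sum_bF(b)F(t-b)$, which completes the induction.

Finally, a caterpillar has fewer than $k$ vertices off its spine, by Lemma 4. If its spine has fewer than $\ell$ vertices, it has at most $\ell+k-3$ edges. This gives the second assertion. ∎

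**Proof of Theorem 2.** If there is no free minor on $k$ elements, apply Lemma 6 with $\ell=2k$ and then Lemma 4. Discarding end vertices shortens the chain to $k$ elements. ∎

## 6. Chains of Linear Size

Lemma 6 gives a chain of logarithmic size. We now obtain one of linear size.

**Theorem 3.** *For every $k\ge3$ there is $c_k>0$ such that every connected gaussoid on $n$ elements has a free minor on $k$ elements or a chain minor on at least $c_kn$ elements.*

We will grow a connected induced subgraph. Each step either lengthens an induced path while losing a bounded number of vertices, or creates a leaf while retaining a fixed proportion of them. The number of leaves is bounded, so the second kind of step is rare. Three lemmas are needed before the proof.

**Lemma 7.** *Let $B,X$ be disjoint, with $|X|\ge M^{|B|}$. After a suitable switching inside $X$, at least $|X|/M^{|B|}$ vertices of $X$ are anticomplete to $B$.*

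**Proof.** Let $B=\{w\}$. Apply Lemma 5 repeatedly. Whenever case (ii) occurs, record $u$ and continue inside the set of its non-neighbors supplied by that case. Later switches do not change the neighborhood of $u$. The recorded vertices are pairwise non-adjacent neighbors of $w$, so there are fewer than $k$ of them. Case (i) therefore occurs within $k$ applications and gives at least $\delta^k|X|$ non-neighbors of $w$.

For general $B$, treat its vertices successively, using Lemma 2(ii). ∎

**Lemma 8.** *Every connected induced subgraph of every $\Gamma_S$ has fewer than $\lambda=k\Lambda^{3M^2+2k+2}$ leaves.*

**Proof.** Suppose otherwise. Each vertex is adjacent to fewer than $k$ leaves. We can therefore choose a set $C$ of $\lambda/k$ vertices and a leaf $y_x$ attached to each $x\in C$. By Lemma 2(v), we can discard all other vertices, switching them when necessary, so that what remains is connected. The $y_x$ remain leaves, so $C$ is now connected.

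By Lemma 6, switching some $Z\subseteq C$ produces an induced path $P\subseteq C$ on $3M^2+k+2$ vertices. If $x\notin Z$, then $y_x$ is still attached only to $x$. Lemma 4 therefore shows that fewer than $k$ vertices of $P$ lie outside $Z$. Choose a set $X\subseteq Z$ of $M^2$ inner vertices of $P$, at pairwise distance at least three on $P$. Let $Y=\{y_x:x\in X\}$.

Switch $X$ back. Then $Q=P\setminus X$ is an induced path. Within $PY$, each $x\in X$ is adjacent exactly to $y_x$ and to two consecutive vertices $p_x,p'_x$ of $Q$. Each $y_x$ is adjacent only to $x$.

By Lemma 2(ii), under switching inside $XY$ the pair $p_xp'_x$ is affected only by $x$ and $y_x$. Switching $x$ alone removes this edge, since it was absent from $P$, and makes $y_x$ adjacent to both of its ends. Switching $y_x$ as well therefore restores the edge.

Now switch $Y$, which leaves the graph on $PY$ unchanged. By the preceding paragraph, **switching any subset of $X$ now leaves the graph on $P$ unchanged**.

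Let $w,r$ be the ends of $Q$, and switch all inner vertices of $Q$. We claim that, after any further switching inside $X$, each $x\in X$ is adjacent to $w$ or $r$. This contradicts Lemma 7 with $B=\{w,r\}$.

To prove the claim, perform the switching inside $X$ first. Then switch and discard the inner vertices of $Q$ one at a time. At every stage, the neighbors of $x$ on the remaining path consist of one vertex or two consecutive vertices. Indeed, switching a non-neighbor of $x$ does not change them. If a neighbor $p$ is switched, at least one of the two path vertices next to $p$ was non-adjacent to $x$ and becomes adjacent. All neighbors of $x$ on the shortened path are among these two, which are now consecutive. At the end, only $w$ and $r$ remain. ∎

Define the following constants, which depend only on $k$:

$$a=M^{M+2},\qquad b=2^aM^{a+2},\qquad c=M+M2^Mb,\qquad L=\lambda M^{c+a+1}.$$

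**Lemma 9.** *Let $(w,U)$ be rooted, with $|U|\ge L$. After a suitable switching inside $U$, there are a rooted pair $(r,U')$ with $U'r\subseteq U$ and a connected set $A\subseteq Uw$ containing $w$ and $r$, such that $A\setminus r$ is anticomplete to $U'$ and one of the following holds.*

- *(i) $A=\{w,r\}$ and $|U'|\ge|U|-L$.*
- *(ii) $\Gamma[A]$ has a leaf other than $w,r$, and $|U'|\ge|U|/L$.*

**Proof.** Switch inside $U$ so as to minimize the number of neighbors of $w$ in $U$. Let $X$ be the set of these neighbors and let $D=U\setminus X$. Lemma 7 gives $|D|\ge|U|/M$.

**Case 1: $|X|<c$.** Each component of $D$ has a neighbor in $X$, so there are at most $ck$ components. Let $U'$ be a largest one. Then $|U'|\ge|U|/L$. If $U'=D$, any $r\in X$ adjacent to $D$ gives (i).

Otherwise choose a vertex $y$ in another component that has a neighbor $x\in X$. If some $r\in X$ is adjacent to both $y$ and $U'$, take $A=\{w,r,y\}$. If not, choose any $r\in X$ adjacent to $U'$ and take $A=\{w,r,x,y\}$. In both cases (ii) holds, with leaf $y$.

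**Case 2: $|X|\ge c$.** We prove (ii) in three steps.

*Step 1: two sets of neighbors that are exchanged by a small switching.* Choose $X_0\subseteq X$ of size $c$. By Lemma 7, switch inside $D$ to obtain $D_1\subseteq D$ anticomplete to $X_0$, with $|D_1|\ge|U|/M^{c+1}$. The neighborhood of $w$ is unchanged.

For every $M$-set $Y\subseteq X_0$, Lemma 7 supplies $x\in Y$ and $Z\subseteq Y$ such that switching $Z$ makes $x$ non-adjacent to $w$. We may assume $x\notin Z$. Some set $Y\setminus x$ arises from at least

$$\binom cM\Big/\binom c{M-1}=\frac{c-M+1}M$$

choices of $Y$, and it has only $2^{M-1}$ subsets. Hence there are disjoint $Z,K\subseteq X_0$, with $|Z|<M$ and $|K|=b$, such that switching $Z$ makes $w$ anticomplete to $K$.

By the minimality of $|X|$, switching $Z$ would also give $w$ at least $b$ new neighbors in $D$. Let $R$ consist of $a$ of them. The set $D_1$ is anticomplete to $X_0w$, so it is disjoint from $R$.

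Without switching $Z$, switch inside $D_1$ to obtain $D_2\subseteq D_1$ anticomplete to $R$, with $|D_2|\ge|U|/M^{c+a+1}$. Call the resulting graph $\Gamma$, and let $\Gamma'$ be obtained from it by switching $Z$. By Lemma 2(ii):

- In $\Gamma$, the vertex $w$ is adjacent to all of $ZK$ and anticomplete to $R$.
- In $\Gamma'$, the vertex $w$ is adjacent to all of $R$ and anticomplete to $K$.

The set $B=ZKRw$ is connected by Lemma 2(i).

*Step 2: the new root.* In $\Gamma$, let $D^*\supseteq D_2$ consist of all vertices of $U$ anticomplete to $B$. Each component of $D^*$ has a neighbor in $U\setminus B$ that is adjacent to $B$. Choose an inclusion-minimal set $C$ of such vertices so that every component has a neighbor in $C$.

By minimality, each $x\in C$ has a neighbor $y_x$ in a component anticomplete to $C\setminus x$. The connected set $BC\cup\{y_x:x\in C\}$ has at least $|C|$ leaves. Hence $|C|<\lambda$ by Lemma 8.

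For some $r\in C$, the union $U'$ of the components adjacent to $r$ therefore satisfies $|U'|\ge|D_2|/\lambda\ge|U|/L$. The pair $(r,U')$ is rooted, $B$ is anticomplete to $U'$, and $Br$ is connected. These three properties survive switching inside $B\setminus w$.

*Step 3: the new leaf.* We claim that, after some switching inside $B\setminus w$, there is a $w$–$r$ path in $Br$ and a vertex $y\in B$ anticomplete to it. This proves (ii): take for $A$ that path together with a shortest path to it from $y$ in $Br$.

Suppose the claim is false. For each $x\in K$, Lemma 7 supplies $R_x\subseteq R$ such that switching $R_x$ in $\Gamma$ makes some vertex of $R$ anticomplete to $Z\cup\{w,r,x\}$. This switching leaves $w$ adjacent to all of $Zx$. Since the claim is false,

$$r\text{ is anticomplete to }Zxw\text{ after switching }R_x.\tag{7}$$

It follows that $r$ has a neighbor in $R$ in $\Gamma$. Otherwise switching inside $R$ would not change the neighborhood of $r$, and (7), applied to all $x\in K$, would make $r$ anticomplete to $B$.

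By the choice of $b$, there is $K'\subseteq K$ with $|K'|\ge M^{a+2}$ on which $R_x$ has a constant value $R'$. Then $r$ has a neighbor in $R$ after switching any $Z'\subseteq ZK'$ in $\Gamma$. To see this, switch $R'$, then $Z'$, then $R'$ again. The first and last operations preserve the existence of such a neighbor, by Lemma 2(i). The middle one does not change the neighborhood of $r$, by (7).

Finally, start from $\Gamma'$. By Lemma 7, switch inside $K'$ so that some $y\in K'$ becomes anticomplete to $R\cup\{w,r\}$. The vertex $w$ remains adjacent to all of $R$, and $r$ has a neighbor $z\in R$. Thus $y$ is anticomplete to the path $w,z,r$. This contradiction proves the claim. ∎

**Proof of Theorem 3.** Assume there is no free minor on $k$ elements. Let $\ell$ be the largest number of vertices of an induced path in any $\Gamma_S$. Start with any $w$ and $U=V\setminus w$. While $|U|\ge L$, apply Lemma 9 and replace $(w,U)$ by $(r,U')$.

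Let $W$ be the union of the sets $A$ produced so far. Inductively, $W$ is connected and $W\setminus w$ is anticomplete to the current $U$. By Lemma 2(ii), later switches leave $\Gamma[W]$ unchanged. Later sets $A$ attach to $W$ only through $w$.

Each step of type (ii) therefore creates a permanent leaf. By Lemma 8, there are fewer than $\lambda$ such steps. The roots in a consecutive run of steps of type (i) form an induced path, so each run has at most $\ell-1$ steps.

Let $n_j$ be the size of $U$ at the start of the run, possibly empty, that is followed by exactly $j$ steps of type (ii). Then

$$n_0<L\ell,\qquad n_j\le Ln_{j-1}+L(\ell-1).$$

By induction, $n_j+1\le(2L)^{j+1}\ell$. Hence $n\le(2L)^\lambda\ell$. Lemma 4 gives the theorem with $c_k=\frac12(2L)^{-\lambda}$. ∎

**Corollary 2.** *Let $\mathcal F$ be a class of gaussoids closed under minors and relabeling. Exactly one of the following holds.*

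- *(i) $\mathcal F$ contains all free gaussoids.*
- *(ii) There is $\gamma>0$ such that, in every connected member of $\mathcal F$, every nonempty set $W$ of elements contains the ground set of a chain minor with at least $\gamma|W|$ elements.*

**Proof.** By Lemma 2(v), a connected gaussoid has a connected minor on $W$. If (i) fails, apply Theorem 3 to that minor. A free gaussoid has no chain minor on more than two elements, so (i) excludes (ii). ∎

## 7. A Discussion about Margins and Sharpness

When conditioning is not allowed, the cycles studied in [2] join the list of unavoidable structures. For the related case of exchangeable variables, see [18].

**Theorem 4.** *For each $k\ge4$, every sufficiently large gaussoid has a margin on $k$ elements equal to $\mathbf s(G)$, where $G$ is edgeless, complete, a path, or a cycle.*

**Proof.** Order $V$ and color each $(k+1)$-set by its ordered margin. Ramsey's theorem gives a monochromatic set of size $2k+2$. Let $W$ consist of its first $k+1$ elements. Every subset of $W$ is an initial segment of a $(k+1)$-subset of the monochromatic set. Thus, within $W$, the truth of $(uv|Z)$ with $u<v$ depends only on how many elements of $Z$ lie before $u$, between $u$ and $v$, and after $v$.

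Within $W$, conditioning sets can be enlarged. Indeed, take a copy of a true couple in which $u$ is replaced by two consecutive elements. Rule (3) adds a conditioning element on either side of $u$. Doubling $v$ instead adds one after $v$.

Take any $k$-subset of $W$, and let $G$ be the concentration graph of its margin. If $(uv|Z)$ holds in this margin but $Z$ does not separate $u,v$ in $G$, Lemma 2(i) gives an induced $u$–$v$ path in $\Gamma_Z$ avoiding $Z$. Adding its inner vertices to $Z$ would destroy the couple. Hence the margin is $\mathbf s(G)$.

Suppose $G$ is not complete. Let $z\le k-2$ be the least size of a conditioning set of a true couple. If $z=0$, then $G$ is edgeless, so assume $z\ge1$. Number the gaps of an ordered $z$-set by $0,\dots,z$. Call $(i,j)$ *good*, for $i\le j$, if the couple with $u$ in gap $i$ and $v$ in gap $j$ is true. Two facts hold.

- Distinct good pairs cannot share a first coordinate or a second coordinate. Otherwise (2), applied within one $(z+2)$-set, would give a smaller conditioning set.
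- If $(i,j)$ is good, every other gap forms a good pair with $i$ or with $j$. This follows from enlargement and (4), since $z+3\le|W|$.

These facts exclude $i=j$ and $j>i+1$. Starting from a good pair $(i,i+1)$, they then show that all consecutive pairs are good. Applied to $(0,1)$, they give $z\le2$.

If $z=1$, any intermediate element separates a pair. So $G$ is a connected subgraph of the ordered path and equals that path. If $z=2$, the pairs $(0,1)$ and $(1,2)$ show that $G$ is a subgraph of the ordered cycle. It has no separator of size at most one, so it equals that cycle. ∎

All three alternatives in Theorems 2 and 3 are needed. Each is realized by Gaussian vectors of every dimension, and its connected minors are of the same type.

Rule (4) is also needed. Put an independent correlated Gaussian pair on each edge of a cycle of length at least four, and let $X_v$ consist of the two coordinates at $v$. Then $(uv|S)$ holds exactly when $u,v$ are non-adjacent on the cycle. This relation satisfies (1)–(3) and (5). It is not CC-faithful, and it has no free minor or chain minor on three elements.

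For gaussoids, the bounds must depend at least exponentially on $k$. The proof uses the sparse gaussoids of [10].

**Proposition 1.** *If $4\le k\le n\le2^{k/2}/(10k)$, some connected gaussoid on $n$ elements has no free minor on $k$ elements and no chain minor on four elements.*

**Proof.** Say that two distinct couples *conflict* if they belong to a common three-element minor of the set of all couples. Each couple conflicts with fewer than $5n$ others. A conflict-free relation satisfies (1)–(4) vacuously. It is connected and has no four-element chain minor, since either failure would produce a conflict.

Select each couple independently with probability $1/(10n)$, and keep the selected couples that conflict with no other selected couple. Each couple is kept with probability at least $1/(20n)$.

Fix disjoint $U,R$ with $|U|=k$, and fix distinct $u,v\in U$. Greedily choose at least $2^{k-2}/k^2$ subsets $Z\subseteq U\setminus uv$ whose pairwise symmetric differences have size at least three. The events that the couples $(uv|ZR)$ are kept depend on disjoint sets of selections. Thus $\mathcal L_{U|R}$ is free with probability at most

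$$\exp\left(-\frac{2^k}{80nk^2}\right)\le e^{-5n/4}<3^{-n}.$$

There are at most $3^n$ choices of $(U,R)$, so some outcome has no free minor on $k$ elements. ∎

## 8. Conclusions

The covariance and concentration graphs describe all CI statements of a gaussoid exactly when axiom (5) holds. Without any such axiom, a connected gaussoid with no free minor on $k$ elements has a minor on a fixed proportion of its elements that one of the two graphs describes completely.

Two quantitative questions remain open. The threshold in Theorem 2 lies between $2^{\Omega(k)}$ and $2^{O(k^2)}$, and our value of $c_k$ is extremely small. The relations of Proposition 1 need not be Gaussian, so better bounds may hold for positive definite matrices.

## 9. Notations

- $AB$ is the union of $A$ and $B$.
- $(uv|S)$ is a couple, and $\mathcal L$ is a gaussoid.
- $\mathcal L_{U|R}$ is the minor on $U$ given $R$.
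- $\mathbf s(G)$ is the separation relation of $G$, and $\mathcal T$ is duality.
- $\Gamma_S$ joins $u$ and $v$ when $(uv|S\setminus uv)\notin\mathcal L$.
- $H=\Gamma_\emptyset$ is the covariance graph, and $G=\Gamma_V$ is the concentration graph.
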